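# Detecting the dense component of a factor-augmented sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-augmented sparse regressions are used to argue that an outcome responds to common (dense) as well as idiosyncratic (sparse) shocks. This article determines when data can support such a claim. We derive, up to constants, the minimax boundary for testing a sparse regression against a sparse-plus-dense alternative. The number of predictors $p$ may be smaller than, comparable to or larger than the sample size $T$, and the sparsity may reach a fixed fraction of $p$. The boundary has three regimes. It implies that root-$T$ inference on the factor coefficients is impossible, and that for $p\ge T$ a factor can be imitated by about $\sqrt{T/\log(e+p/T)}$ predictors, however large the common shocks in the sample. The debiased LASSO test that has been applied to this question has size tending to one. We give a replacement that is valid under $\tau$-mixing and polynomial tails.

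*Keywords:* factor models, sparse plus dense, minimax testing, debiased LASSO, nowcasting

## 1 Introduction

Whether economic prediction problems are sparse or dense is a central question in forecasting with many predictors (Giannone et al., 2021). Factor-augmented sparse regressions seem to offer a direct answer: include both components and test each of them. Beyhum and Striaukas (2023) do so for U.S. GDP growth. Their factor-augmented sparse MIDAS regression improves on sparse nowcasts during the COVID-19 pandemic, and a debiased LASSO test finds the factors significant once the pandemic is in the sample. They conclude that growth had a dense component, and leave the validity of the test as an open problem.

The problem differs from ordinary inference on a low-dimensional coefficient. A pervasive factor is close to an average of a moderate number of predictors, and almost any subset will do. A sparse model can therefore imitate the factor in a great many ways. Each imitation may be easy to reject, while their mixture cannot be rejected at all.

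In this paper, we find how large the dense component must be to be detected. If both hypotheses allow $s$ active predictors, the smallest detectable factor coefficient is of order
$$
\frac{s}{\sqrt T}\sqrt{\log(ep/s^2)}\quad\text{if } s\le\sqrt p,\qquad\qquad
\frac{s}{\sqrt T}\,\frac1{\sqrt{\log(es^2/p)}}\quad\text{if } s>\sqrt p .
$$
A third regime appears when the two sparsity levels differ. The lower bound holds for every admissible loading matrix and idiosyncratic covariance, and for arbitrarily large common shocks. The matching tests know neither the loadings, nor the covariance, nor the error variance.

The open problem thus has a negative answer. In an i.i.d. Gaussian model with $T^{1/3}$ active predictors and no dense component, the bootstrap debiased LASSO test finds the factor significant with probability tending to one. No recalibration can deliver root-$T$ power. We also show that latent factors can be polynomially harder to detect than observed ones, even when $\sqrt T/p\to0$. On the positive side, a test that needs no factor estimates is valid for heavy-tailed, $\tau$-mixing data, and is rate optimal over a wide range of sparsity levels.

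**Literature review.** Beyhum and Striaukas (2024) test the opposite null hypothesis, that the sparse component vanishes. Fan et al. (2024) test ours, by screening the predictors and then applying an ANOVA test. Their procedure relies on the screening step finding the active predictors, whereas we ask for size control over all sparse vectors. Carpentier and Verzelen (2021) obtain optimal tests of sparsity when $p\ge T^{1+\epsilon}$, with separation measured by the Euclidean distance between coefficients. They assume a covariance matrix with bounded spectrum, which excludes pervasive factors. Kolesár et al. (2023) give other tests of sparsity. To our knowledge, the detection boundary for the dense component was not known.

Two literatures on functionals are close to ours. The first regime has the rate that Collier et al. (2017) found for the sum of a sparse vector; see Cai and Guo (2017) and Xie and Huang (2026) for linear functionals in regression. The rate for the sum stops growing at $s=\sqrt p$, while ours does not. Beyond that point the relevant analogue is the estimation of an empirical null from independent $z$-scores (Jin and Cai, 2007; Kotekal and Gao, 2024), for which Wang et al. (2026) treat an unknown contamination level.

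We take the use of characteristic functions from this last literature. We also use moment matching (Cai and Low, 2011), the second moment method for regression (Ingster et al., 2010; Verzelen, 2012), and the observation that a latent factor acts as a small dense perturbation of the coefficients (Ćevid et al., 2020). The main new ingredients are least favorable priors with exactly equal factor exposure, and a thresholding argument that keeps the correct logarithm when $p\asymp T$ and the covariance is unknown.

**Notation.** Let $[N]=\{1,\dots,N\}$. A vector $v$ is $s$-sparse if $\|v\|_0\le s$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_\infty$ for the largest absolute entry. The $j$th column of $X$ is $X_j$. Total variation distance is $\mathrm{TV}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the number of factors, the error level $\delta$ and the constants in the assumptions.

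## 2 Testing for a dense component

We observe $(y_t,x_t)\in\mathbb R\times\mathbb R^p$, where
$$
y_t=x_t^\top\beta+f_t^\top\gamma+\varepsilon_t,\qquad x_t=Bf_t+u_t,\qquad t\in[T].
$$
The factors $f_t\in\mathbb R^R$ are latent, $R$ is fixed, and $B=(b_1,\dots,b_p)^\top$. In matrix form, $Y=X\beta+F\gamma+\mathcal E$ and $X=FB^\top+U$. In a mixed-frequency application, $x_t$ and $f_t$ are the MIDAS-weighted predictors and factors. The hypotheses are
$$
H_0:\ \gamma=0,\ \|\beta\|_0\le s_0,\qquad\qquad H_1(\rho):\ \rho\le\|\gamma\|\le1,\ \|\beta\|_0\le s_1 .
$$
When $s_1=0$, the alternative is a pure factor regression. With MIDAS groups of fixed size, counting active groups instead of active coefficients changes only constants.

Let $\bar s=s_0\vee s_1$ and $\underline s=s_0\wedge s_1$. We will show that the detection boundary is
$$
\rho^*=\frac{\psi}{\sqrt T},\qquad
\psi=\begin{cases}
\bar s\,\sqrt{\log(ep/\bar s^2)}, & \bar s\le\sqrt p,\\[3pt]
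\sqrt{\bar s}\;p^{1/4}, & \underline s\le\sqrt p<\bar s,\\[3pt]
\sqrt{\bar s\,\underline s/\log(e\underline s^2/p)}, & \sqrt p<\underline s .
\end{cases}
$$
Three tests are used to attain it. Their constants $C_1,\dots,C_4$ and $c_5$ are chosen in the proofs.

**Test 1.** For a bound $\lambda$ on the effective noise $\|X^\top\mathcal E\|_\infty/T$, let
$$
\mathcal C=\{d\in\mathbb R^p:\ \|X^\top(Y-Xd)\|_\infty\le T\lambda\},\qquad \hat s=\min_{d\in\mathcal C}\|d\|_0 .
$$
Reject if $\hat s>s_0$. This is an infimum test, in the spirit of Nickl and van de Geer (2013), built on the discrete Dantzig selector of Mazumder and Radchenko (2017).

**Test 2.** Put $s=\bar s$, $\ell=p/s^2$ and $L=\log(e\ell)$. Apply Test 1 to the first half of the sample, and reject if it rejects. Otherwise, keep an $s_0$-sparse $d\in\mathcal C$.

Now let $(Y,X)$ denote the $n$ remaining observations, and set $\|w\|_*=n^{-1/2}\|Xw\|+\|w\|+s^{-1/2}\|w\|_1$. Following the idea of Javanmard and Montanari (2014), choose as a function of $X$ a $p\times n$ matrix $A$, with rows $A_j$, such that
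$$
C_2^{-1}\le n\|A_j\|^2\le C_2,\qquad n\|A\|^2\le C_2\ell,\qquad \|XA\|\le C_2\ell, \tag{1}
$$
$$
|v^\top(I-AX)w|\le s^{-0.4}\|v\|\,\|w\|_*\quad\text{for all $s$-sparse $v$ and all $w$}. \tag{2}
$$
Accept if there is no such matrix. Define
$$
Z=\sqrt n\,\{d+A(Y-Xd)\},\qquad t_j=C_3\sqrt{nL}\,\|A_j\|,\qquad \sqrt n\,\hat\beta_j=\operatorname{sign}(Z_j)(|Z_j|-t_j)_+ .
$$
Reject if $\|X^\top(Y-X\hat\beta)\|/\sqrt{np}>C_4\,s\sqrt L$.

**Test 3.** Replace each $s_i$ by $s_i\vee\sqrt p$, and put $K=\log(e\underline s^2/p)$. Accept if $X^\top X$ is singular. Otherwise, let $V=(X^\top X/T)^{-1}$, let $Z$ be $\sqrt T$ times the OLS coefficient of $Y$ on $X$, and let $\hat\sigma^2$ be the usual residual variance. Define
$$
\zeta_j(\omega)=e^{\mathrm i\omega Z_j+\omega^2\hat\sigma^2V_{jj}/2},\qquad
\hat I_\omega=\sum_{j=1}^p\{1-\operatorname{Re}\zeta_j(\omega)\},\qquad
\hat J_\omega=\frac{\|X\operatorname{Im}\zeta(\omega)\|}{\sqrt T}.
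$$
Let $D=\max_j\|X_j\|/\sqrt T$ and $\bar\omega=c_5\sqrt K$. Reject if, for some $\omega\in\{\bar\omega,\bar\omega/2,\bar\omega/4,\dots\}$,
$$
\hat I_\omega>3s_0\qquad\text{or}\qquad \hat J_\omega>D\sqrt{2s_0(\hat I_\omega+\underline s)_+}+\underline s .
$$
Roughly, $\hat I_\omega$ counts the large coefficients. The sine in $\hat J_\omega$ caps each large coefficient but lets many small ones accumulate.

## 3 Theory

Let $z_t=(f_t^\top,u_t^\top)^\top$, $\Omega=\mathbb E[z_tz_t^\top]$ and $\Sigma_u=\mathbb E[u_tu_t^\top]$. Fix constants $\kappa\ge2$ and $\kappa'$.

**Assumption 1.**

(i) $\max_j\|b_j\|^2\le\kappa$ and $B^\top B\succeq(p/\kappa)I_R$.

(ii) The eigenvalues of $\Sigma_u$ lie in $[1/\kappa,\kappa]$.

(iii) $\Omega=\operatorname{diag}(I_R,\Sigma_u)$ for all $t$.

**Assumption 2.**

(i) $\mathcal E\sim\mathcal N(0,\sigma^2I_T)$ is independent of $(F,U)$, and $\sigma^2\in[1/\kappa,\kappa]$.

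(ii) If $\hat\Omega$ is the average of $z_tz_t^\top$ over $n$ consecutive dates, then for all unit vectors $v,w$ and all $r\in(0,1]$,
$$\mathbb P\big(|v^\top(\hat\Omega-\Omega)w|>r\big)\le2\exp(-nr^2/\kappa').$$

Assumption 1 describes an approximate factor model with strong factors. It imposes no sparsity on $\Sigma_u$ or its inverse. For $\kappa'$ large enough, Assumption 2(ii) holds for independent sub-Gaussian $z_t$ and for stationary Gaussian processes with bounded spectral density (Basu and Michailidis, 2015).

For the lower bound, we call the design *Gaussian* if Assumptions 1(i)–(ii) and 2(i) hold, the $u_t$ are i.i.d. $\mathcal N(0,\Sigma_u)$, and
$$
f_t=m_t+g_t,\qquad g_t\ \text{i.i.d. }\mathcal N(0,\kappa^{-1}I_R),
$$
with $(m_t)$, $(g_t)$ and $(u_t)$ independent. The process $(m_t)$ is arbitrary. It may be persistent, nonstationary, or contain shocks of any size. The law of $(Y,X)$ is denoted $\mathbb P_{\beta,\gamma,\sigma}$.

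**Theorem 3.1.** *For every $\delta\in(0,1)$ there is $c_0>0$, depending only on $(\delta,\kappa,R)$, with the following property. Let $p\ge1/c_0$, $\log(ep)\le T$ and $R\le\bar s\le p$. Take any Gaussian design and any $\gamma$ with $\|\gamma\|\le1\wedge c_0\rho^*$. Then there are priors $\Pi_i$ on $\{\|\beta\|_0\le s_i,\ \sigma^2\in[1/2,1]\}$, $i=0,1$, such that*
$$
\mathrm{TV}\left(\int\mathbb P_{\beta,0,\sigma}\,d\Pi_0,\ \int\mathbb P_{\beta,\gamma,\sigma}\,d\Pi_1\right)\le\delta .
$$
*The priors do not depend on the law of $(m_t)$. If $s_1=0$, then $\Pi_1$ is the point mass at $\beta=0$, $\sigma=1$.*

For every test, the worst-case probabilities of the two errors therefore sum to at least $1-\delta$. This is so even if $B$, $\Sigma_u$ and the value of $\gamma$ under the alternative are known. The next result shows that the bound is attained.

**Theorem 3.2.** *For every $\delta\in(0,1)$ there are $c_0,C_0>0$, depending only on $(\delta,\kappa,\kappa',R)$, with the following property. Let $1\le\bar s\le c_0p$ and $C_0\rho^*\le1$, and set $\lambda=C_1\sqrt{\log(p)/T}$. Use Test 1 if $\bar s\le p^{0.45}$, Test 2 if $p^{0.45}<\bar s\le\sqrt p$, and Test 3 if $\bar s>\sqrt p$. Under Assumptions 1 and 2, the rejection probability is at most $\delta$ on $H_0$ and at least $1-\delta$ on $H_1(C_0\rho^*)$.*

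Gaussian designs with i.i.d. standard normal factors satisfy Assumptions 1 and 2 when $\kappa'$ is large. Hence $\rho^*$ is the minimax detection boundary for $R\le\bar s\le c_0p$. The condition $C_0\rho^*\le1$ only says that the alternative is not empty.

We turn to the time series setting of Beyhum and Striaukas (2023). Now $x_t$ may also contain a constant, lags of $y_t$, and a financial panel without a factor structure. For these predictors, $b_j$ is the coefficient of the linear projection on $f_t$.

Fix $q>2$ and $\alpha>(q-1)/(q-2)$. Call a scalar stationary process *regular* if its $q$th absolute moment is at most $\kappa'$ and its $\tau$-mixing coefficients (Section A.7) satisfy $\tau_k\le\kappa'k^{-\alpha}$. Let
$$
h_T(N)=\Big(\frac{N}{T^{\varsigma-1}}\Big)^{1/\varsigma}\vee\sqrt{\frac{\log(2N)}T},\qquad \varsigma=\frac{(\alpha+1)q-1}{\alpha+q-1}.
$$

**Assumption 3.**

(i) $\Omega=\operatorname{diag}(I_R,\Sigma_u)$, $\Sigma_u\succeq I_p/\kappa$ and $\max_j\mathbb E[x_{t,j}^2]\le\kappa$. Some block of $p_x$ predictors satisfies Assumption 1 with $p_x$ in place of $p$.

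(ii) The process $(z_t,\varepsilon_t)$ is stationary, and every product $z_{t,j}z_{t,k}$ is regular.

(iii) $\bar s\ge1$ and $\bar s\,\{h_T(p^2)+1/p_x\}\to0$ as $T\to\infty$.

**Theorem 3.3.** *Let $\lambda$, which may depend on the data, satisfy $\mathbb P(\|X^\top\mathcal E\|_\infty\le T\lambda)\ge1-\delta$.*

*(i) Under $H_0$, and with no other assumption, Test 1 rejects with probability at most $\delta$.*

*(ii) Under Assumption 3, if $\|\beta\|_0\le s_1$, then $\mathbb P(\hat s\le s_0\text{ and }\|\gamma\|>C\bar s\lambda)\le\delta+o(1)$.*

*(iii) If, in addition, every $x_{t,j}\varepsilon_t$ is regular with mean zero, one may take $\lambda=Ch_T(p)$.*

In (i) and (ii), a MIDAS approximation error can be counted as part of $\mathcal E$. When $p\le T^{\varsigma/2-1}$, we have $h_T(p)\asymp\sqrt{\log(p)/T}$. Test 1 then attains the Gaussian boundary whenever $\bar s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. If $s_0\asymp s_1$, it is within a factor $\log p$ of that boundary at every sparsity level that Assumption 3 allows.

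## 4 Implications for nowcasting

### 4.1 How many predictors is a factor worth?

Define
$$
s^*=\sqrt{\frac{T}{\log(e+p/T)}}+\frac{T}{\sqrt p}.
$$
Call a sequence $\gamma$ *undetectable* if, for every test, the power at $\mathbb P_{0,\gamma,1}$ exceeds the size on $H_0$ by at most $o(1)$.

**Corollary 1.** *Consider Gaussian designs satisfying Assumptions 1 and 2, with $p,T\to\infty$, $\log(ep)\le T$, $R\le s_0=o(p)$ and $s_1=0$.*

*(i) Every sequence $\gamma=O(T^{-1/2})$ is undetectable.*

*(ii) A fixed $\gamma$ with $0<\|\gamma\|\le1$ can be detected with vanishing error probabilities if $s_0/s^*\to0$. It is undetectable if $s_0/s^*\to\infty$.*

*(iii) If $F$ is observed and $p=o(T)$, then $\|\gamma\|\gg\sqrt{p/T}$ can be detected with vanishing error probabilities, whatever $\beta$ is.*

So $s^*$ is the order of the largest sparse model that can be rejected in favor of a factor. It decreases with $p$. A wider panel improves the estimation of the factors, but it also offers more ways of imitating them.

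To compare (ii) and (iii), take $p=T^{3/4}$ and $s_0=T^{2/3}$. The condition $\sqrt T/p\to0$ of Bai and Ng (2006) holds. An observed factor is detected once $\|\gamma\|\gg T^{-1/8}$, while a latent factor with $\|\gamma\|=1$ is undetectable.

### 4.2 The debiased LASSO test

Let $R=1$, and let $\hat F$ be the first principal component of $X$, with $\|\hat F\|^2=T$. Define
$$
(\hat\beta,\hat\gamma)\in\arg\min_{d,h}\ \tfrac1T\|Y-Xd-\hat Fh\|^2+2\lambda\|d\|_1,\qquad
\hat\pi\in\arg\min_{d}\ \tfrac1T\|\hat F-Xd\|^2+2\lambda'\|d\|_1 .
$$
Let $\hat{\mathcal E}$ and $\hat r$ be the residuals of these two regressions, and let $\hat\sigma^2=\|\hat{\mathcal E}\|^2/T$. The debiased estimator and its $t$-statistic are
$$
\check\gamma=\hat\gamma+\frac{\hat r^\top\hat{\mathcal E}}{\hat r^\top\hat F},\qquad
\hat t=\frac{\check\gamma\;\hat r^\top\hat F}{\hat\sigma\|\hat r\|}.
$$
The multiplier bootstrap of Dezeure et al. (2017) recomputes the statistic, centered at $\hat\gamma$, on $Y^*=X\hat\beta+\hat F\hat\gamma+\mathcal E^*$. Here $\varepsilon_t^*=e_t\hat\varepsilon_t$, with i.i.d. standard normal $e_t$.

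**Corollary 2.** *Let $p=T$ and $B=(1,\dots,1)^\top$, and let the $z_t$ be i.i.d. $\mathcal N(0,I)$. Fix a nominal level and deterministic penalties $\lambda\ge3\sqrt{\log(p)/T}$ and $\lambda'\asymp\sqrt{\log(p)/T}$. There is a sequence with $\|\beta\|_0\le\lceil T^{1/3}\rceil$ and $\sigma^2\in[1/2,1]$ such that, with $\mathbb P_{\beta,0,\sigma}$-probability tending to one, $|\hat t|>T^{1/12}$ and the test rejects $\gamma=0$. This holds for both normal and bootstrap critical values.*

The example satisfies the usual sparsity condition for debiasing, $\|\beta\|_0\log p=o(\sqrt T)$. The failure is due to the factor structure, since the data are independent and Gaussian.

### 4.3 Crises

Theorem 3.1 leaves $(m_t)$ unrestricted. A large common shock measures the total exposure $B^\top\beta+\gamma$ precisely, but it does not show how that exposure divides between the two terms.

An out-of-sample comparison of nowcasts is a function of $(Y,X)$, so the theorem applies to it as well. Suppose that factor augmentation wins during a crisis under a pure factor model below the boundary. Then it wins with almost as high a probability under some sparse model. Such a win is a good reason to use the method, but it does not establish that $\gamma\ne0$. This statement concerns common shocks; a burst of idiosyncratic variation is outside the theorem and may be informative.

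## 5 Conclusion

We have determined the detection boundary for the dense component of a factor-augmented sparse regression. A claim that an outcome has a dense component is meaningful only relative to a stated sparsity level, and the statistic $\hat s$ reports which levels the data reject.

Our constants are not optimized, and attaining the exact boundary in all three regimes uses Gaussian errors. Test 3 needs only least squares and Test 1 is a mixed-integer linear program, but we do not claim an efficient implementation of Test 2.

## Appendix A. Proofs

The theorems are proved in Sections A.1–A.3 and the corollaries in Sections A.4–A.5. They rely on the auxiliary lemmas of Section A.6 and on the known facts (P1)–(P6) of Section A.7. We write $\Gamma=\sqrt T\|\gamma\|$. Generic constants never depend on $c_0$ or $C_0$, which are chosen last.

### A.1 Proof of Theorem 3.1

We may assume $\gamma\ne0$. Good sets $S$ and the matrices $Q_S$ are defined in Lemma A.1. Let $c'$ be a small constant, to be fixed in Case 1.

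**Case 1: some integer $s$ with $R\le s\le\bar s\wedge\sqrt p$ satisfies $\Gamma\le c's\sqrt L$, where $L=\log(ep/s^2)$.**

Draw $S$ uniformly among the good sets of size $s$, and put $\theta=Q_S\gamma$. Then $B^\top\theta=\gamma$ and $\|\theta\|_\infty\le C\|\gamma\|/s$. Since $\|\gamma\|\le1$ and $L\le T$, for small $c'$ we have
$$\kappa\|\theta\|^2\le C\|\gamma\|/s\le Cc'\le1/2 .$$

Let $\sigma_\theta^2=1-\theta^\top\Sigma_u\theta$. If $s_0\ge s_1$, take $(\beta,\sigma)=(\theta,\sigma_\theta)$ under the null and $(0,1)$ under the alternative. The two responses are then $F\gamma+U\theta+\mathcal E$ and $F\gamma+\mathcal E$. If $s_0<s_1$, take $(0,1)$ under the null and $(-\theta,\sigma_\theta)$ under the alternative. The responses are then $\mathcal E$ and $-U\theta+\mathcal E$.

Revealing $(F,U)$ can only increase total variation. After revealing them, (P1) shows that the $\chi^2$-divergence of the mixture from the simple hypothesis is, in both cases,
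$$\chi^2=\mathbb E(1-\theta^\top\Sigma_u\tilde\theta)^{-T}-1,$$
where $(\tilde S,\tilde\theta)$ is an independent copy of $(S,\theta)$. The power series of $(1-x)^{-T}$ has positive coefficients, and
$$
\mathbb E(\theta^\top\Sigma_u\tilde\theta)^k=\big\langle\mathbb E\theta^{\otimes k},\Sigma_u^{\otimes k}\,\mathbb E\theta^{\otimes k}\big\rangle\le\kappa^k\,\mathbb E(\theta^\top\tilde\theta)^k .
$$
Hence, with $\epsilon=Cc'^2\le1$,
$$
\chi^2\le\mathbb E\big[e^{2\kappa T|\theta^\top\tilde\theta|}-1\big]\le\mathbb E\big[e^{\epsilon L|S\cap\tilde S|}-1\big].
$$
The integrand is nonnegative. By Lemma A.1, we may therefore let $S,\tilde S$ be uniform over all sets of size $s$, at the cost of a constant factor. By (P2) and the inequality $e^{\epsilon L}-1\le\epsilon e^L$, we get $\chi^2\le C(e^{e\epsilon}-1)$. For small $c'$ this is at most $\delta^2$, so $\mathrm{TV}\le\delta$.

**Case 2: the remaining values.**

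If $c_0\le c'$, Case 1 covers $\bar s\le\sqrt p$. Taking $s=\lfloor\sqrt p\rfloor$, it also covers $\bar s>\sqrt p$ with $p\ge4T/c'^2$. So assume $\bar s>\sqrt p$ and $p\le CT$. We take $\sigma=1$ under both hypotheses.

*Step 1: replacing the factor by a dense coefficient.* Let $G=B^\top\Sigma_u^{-1}B\succeq p\kappa^{-2}I_R$ and $\eta=\Sigma_u^{-1}BG^{-1}\gamma$. Then
$$B^\top\eta=\gamma,\qquad \|\eta\|^2\le C\|\gamma\|^2/p,\qquad f_t^\top\gamma=x_t^\top\eta-u_t^\top\eta .$$
Given $X$ and $(m_t)$, the variables $u_t^\top\eta$ are independent and normal, with variance $v\le C\|\gamma\|^2/p$. Their conditional means $\mu_t$ satisfy
$$
\mathbb E\mu_t^2=\gamma^\top G^{-1}B^\top(\kappa^{-1}BB^\top+\Sigma_u)^{-1}BG^{-1}\gamma\le\kappa\|G^{-1}\gamma\|^2\le C\|\gamma\|^2/p^2 .
$$
The Kullback–Leibler divergence of $\mathcal N(\mu,1+v)$ from $\mathcal N(0,1)$ is at most $\mu^2+v^2$. We sum over $t$, and use Pinsker's inequality and $\psi\le p$. For every $\beta$, this gives
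$$
\mathrm{TV}(\mathbb P_{\beta,\gamma,1},\mathbb P_{\beta+\eta,0,1})\le C\Gamma/p\le Cc_0. \tag{3}
$$

*Step 2: reduction to a sequence model.* Since $\mathbb E\|U\|^2\le C(T+p)$, there is $N=CT$ with $\mathbb P(\|U\|^2>N)\le\delta/3$. Put $a=\sqrt N\eta$, so that
$$
\|a\|\le C\Gamma/\sqrt p,\qquad\|a\|_1\le C\Gamma .
$$
Let $\xi\sim\mathcal N(0,I_p)$ be independent of everything else. It suffices to construct random vectors $\theta^0,\theta^1$ with three properties:

- (a) $\theta^0$ is $s_0$-sparse and $\theta^1-a$ is $s_1$-sparse;
- (b) $B^\top\theta^0=B^\top\theta^1=k$ for a deterministic vector $k$;
- (c) the laws of $\theta^0+\xi$ and $\theta^1+\xi$ are within $\delta/3$ in total variation.

Indeed, let $\beta=\theta^0/\sqrt N$ under $\Pi_0$ and $\beta=(\theta^1-a)/\sqrt N$ under $\Pi_1$. By (3), at a cost of $\delta/3$ we may take the response to be $X\theta^i/\sqrt N+\mathcal E$ under hypothesis $i$. Given $(F,U)$ with $\|U\|^2\le N$, this response has the law of
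$$
N^{-1/2}Fk+N^{-1/2}U(\theta^i+\xi)+(I_T-UU^\top/N)^{1/2}\xi',
$$
where $\xi'$ is another standard normal vector. This depends on $i$ only through $\theta^i+\xi$, so (c) gives the theorem.

The map $\theta\mapsto a-\theta$ exchanges the roles of the two hypotheses in (a)–(c). We may therefore assume $s_0\ge s_1$.

*Step 3: product priors.* Fix a small $\epsilon>0$. For $c_0$ small enough, we construct vectors $\vartheta^0,\vartheta^1$, each with independent coordinates, such that $\mathbb E\vartheta^0=\mathbb E\vartheta^1$ and
$$
\mathbb E\|\vartheta^0\|_0\le\epsilon s_0,\quad
\mathbb E\|\vartheta^1-a\|_0\le\epsilon s_1,\quad
\sum_j\operatorname{Var}(\vartheta^i_j)\le\epsilon s_i,\quad
\sum_j\chi_j^2\le\epsilon. \tag{4}
$$
Here $\chi_j^2$ is the divergence of the law of $\vartheta_j^0+\xi_j$ from that of $\vartheta_j^1+\xi_j$.

Suppose first that $s_1\le\sqrt p$, so that $\Gamma\le c_0\sqrt{s_0}\,p^{1/4}$. Take $\vartheta^1=a$, and let $\mu=\|a\|_1/(\epsilon s_0)\le Cc_0/\epsilon\le1$. If $|a_j|\ge\mu$, set $\vartheta_j^0=a_j$. Otherwise, let $\vartheta_j^0$ equal $\mu\operatorname{sign}(a_j)$ with probability $|a_j|/\mu$, and zero with the remaining probability.

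Then $\mathbb E\vartheta_j^0=a_j$, $\mathbb P(\vartheta^0_j\neq0)\le|a_j|/\mu$, $|\vartheta^0_j-a_j|\le1$ and $\operatorname{Var}(\vartheta^0_j)\le\mu|a_j|$. These give the first three bounds in (4). By (P3), $\chi_j^2\le\mu^2a_j^2\sum_{k\ge2}1/k!$. Therefore
$$\sum_j\chi_j^2\le\mu^2\|a\|^2\le\frac{C\Gamma^4}{\epsilon^2s_0^2\,p}\le\frac{Cc_0^4}{\epsilon^2},$$
and (4) holds.

Suppose next that $s_1>\sqrt p$. Let $K=\lceil\log(es_1^2/p)\rceil\ge2$, so that $\Gamma\le c_0\sqrt{2s_0s_1/K}$. Put
$$
q_{i,j}=6e\,s_i|a_j|\sqrt{K/(s_0s_1)} .
$$
Then $\sum_jq_{i,j}\le Cc_0s_i$ and $\sum_jq_{1,j}^2\le Cc_0^2s_1^2/p$.

If $a_j=0$ or $q_{0,j}>1/2$, set $\vartheta_j^0=\vartheta_j^1=a_j$. Otherwise, use the laws of Lemma A.2 with parameters $(a_j,q_{0,j},q_{1,j})$. In every case the means agree, $\mathbb P(\vartheta_j^0\ne0)\le2q_{0,j}$, $\mathbb P(\vartheta_j^1\ne a_j)\le2q_{1,j}$, and both variances are at most $q_{1,j}$. Also $\sum_j\chi_j^2\le32e^{-K}\sum_jq_{1,j}^2\le Cc_0^2$. So (4) holds again.

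*Step 4: equalizing the factor exposure.* By (4), the laws of $\vartheta^0+\xi$ and $\vartheta^1+\xi$ are within $\sqrt{e^\epsilon-1}$ in total variation. If $s_1\le\sqrt p$, keep $\theta^1=a$. For each $i$ with $s_i>\sqrt p$, take a good set $S_i$ of size $\lfloor s_i/2\rfloor\ge R$, and let
$$
e^i=Q_{S_i}B^\top(\mathbb E\vartheta^i-\vartheta^i).
$$
Then $B^\top(\vartheta^i+e^i)=B^\top\mathbb E\vartheta^0$, which is deterministic and does not depend on $i$. By independence of the coordinates,
$$\mathbb E\|e^i\|^2\le Cs_i^{-1}\sum_j\|b_j\|^2\operatorname{Var}(\vartheta_j^i)\le C\epsilon .$$
A shift $e$ moves a standard normal law by at most $\|e\|$ in total variation. So adding $e^i$ moves the law of $\vartheta^i+\xi$ by at most $C\sqrt\epsilon$.

Finally, let $\theta^0$ be $\vartheta^0+e^0$ conditioned on $\|\vartheta^0\|_0\le s_0/2$. If $s_1>\sqrt p$, let $\theta^1$ be $\vartheta^1+e^1$ conditioned on $\|\vartheta^1-a\|_0\le s_1/2$. By Markov's inequality, each conditioning costs at most $2\epsilon$. Properties (a) and (b) hold, and (c) holds for small $\epsilon$. ∎

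### A.2 Proof of Theorem 3.2

By the choice of $c_0$ and $C_0$, we may take $p$ as large, and $\rho^*$ and $\bar s/p$ as small, as needed. "With high probability" means outside an event of probability at most $\delta/10$. Each case uses at most ten such events. In this proof $\eta=B(B^\top B)^{-1}\gamma$, so that
$$
B^\top\eta=\gamma,\qquad F\gamma=X\eta-U\eta,\qquad\|\eta\|\le C\|\gamma\|/\sqrt p,\qquad\|\eta\|_1\le C\|\gamma\| .
$$

**Case 1: $\bar s\le p^{0.45}$.**

Here $\psi^2\ge0.1\,\bar s^2\log p$, so Lemma A.4 applies with $k=2\bar s$. A Gaussian union bound gives $\|X^\top\mathcal E\|_\infty\le T\lambda$ with high probability, if $C_1$ is large. Under $H_0$ we then have $\beta\in\mathcal C$, and the test accepts. Under the alternative, Lemma A.3 shows that acceptance forces $\|\gamma\|\le C\bar s\lambda\le C\rho^*$. This is impossible for large $C_0$.

**Case 2: $p^{0.45}<s=\bar s\le\sqrt p$.**

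Here $s\le\rho^*\sqrt T$ and $s$ is large. Consequently,
$$
1\vee(p/T)\le\ell\le s^{2/9},\qquad\log p\le3\log s. \tag{5}
$$
Lemma A.4 applies to each half of the sample with $k=2s$. As in Case 1, the first stage accepts under $H_0$ with high probability. Whenever it accepts, Lemma A.3 gives, for $\Delta=d-\beta$,
$$
\|\Delta\|+\|B^\top\Delta-\gamma\|\le C\sqrt s\,\lambda,\qquad\|\gamma\|\le Cs\lambda. \tag{6}
$$
From now on, all data matrices refer to the second half.

*Step 1: conditions (1) and (2) can be met.* Let $\Lambda=(B,I_p)$ and $\Sigma=\Lambda\Omega\Lambda^\top=\mathbb E[x_tx_t^\top]$. We check that $A=\Sigma^{-1}X^\top/n$ is feasible with high probability.

We have $\|\Sigma^{-1}\|\le\kappa$ and $\|\Lambda^\top\Sigma^{-1/2}\|^2\le\kappa$. Lemma A.4(ii) and (5) then give $\|X\Sigma^{-1/2}\|^2\le Cn\ell$, which implies both operator norm bounds in (1).

Let $v_j$ be the $j$th column of $\Lambda^\top\Sigma^{-1}$, so that $n\|A_j\|^2=v_j^\top\hat\Omega v_j$. By Assumption 2(ii) and a union bound, this is within a factor of two of $(\Sigma^{-1})_{jj}\in[1/(2\kappa),\kappa]$ for all $j$. This proves (1).

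For (2), write
$$
v^\top(I-AX)w=(\Lambda^\top\Sigma^{-1}v)^\top(\Omega-\hat\Omega)\binom{B^\top w}{w}.
$$
Split $w$ into blocks of $s$ entries, in decreasing order of absolute value. The Euclidean norms of the blocks sum to at most $\|w\|+s^{-1/2}\|w\|_1$. By Lemma A.4(i), $\|Uw\|\le C\sqrt n\|w\|_*$, and hence
$$\|B^\top w\|\le Cn^{-1/2}\|Xw-Uw\|\le C\|w\|_* .$$
Now apply (9) below, with a union bound over the at most $p^{2s}$ pairs of supports of $v$ and of a block. Uniformly in $v$ and $w$, we obtain
$$|v^\top(I-AX)w|\le C\sqrt{s\log(p)/T}\,\|v\|\|w\|_* .$$
Since $T\ge s^2$ and $s$ is large, (5) shows that this implies (2).

*Step 2: decomposition of $Z$.* Let $A$ now be the matrix chosen by the test. Condition on the whole design and on the errors of the first half. With $w=\Delta-\eta$,
$$
Z=\sqrt n\beta+\nu+\xi,\qquad \nu=\nu'+\nu'',\qquad\nu'=\sqrt n(I-AX)w,\qquad\nu''=\sqrt n(\eta-AU\eta).
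$$
Here $\xi=\sqrt nA\mathcal E$ is centered normal. Its coordinates have variances in $[c,C]$, and its covariance matrix has norm at most $C\ell$.

We have $Xw=F(B^\top\Delta-\gamma)+U\Delta-U\eta$. So (6) and Lemma A.4 give $\sqrt n\|w\|_*\le C\sqrt{s\log p}$. By (1) and (6),
$$
\|\nu'\|^2\le C\ell s\log p,\qquad
\frac{\|X\nu'\|}{\sqrt n}\le C\ell\sqrt{s\log p},\qquad
\|\nu''\|\le C\Gamma\sqrt{\ell/p}\le C\sqrt{\log p}. \tag{7}
$$

By (2), the $s$ largest entries of $\nu'$ have Euclidean norm at most $Cs^{0.1}\sqrt{\log p}$. Every other entry is therefore at most $Cs^{-0.4}\sqrt{\log p}$ in absolute value. Let $\varphi(x)=|x|\wedge|x|^3$, so that $\varphi(x)\le x^2$ and $\varphi(x+y)\le8\varphi(x)+8\varphi(y)$. By (5) and (7),
$$
\sum_j\varphi(\nu_j)\le Cs^{0.2}\log p+Cs^{0.6}\ell\log^{3/2}p\le Cs. \tag{8}
$$

*Step 3: bias and variance of $\hat\beta$.* Let $H_j(x)$ be the mean of $x+\xi_j$ after soft thresholding at $t_j$. The function $H_j$ is odd, and $|H_j(x)-x|\le t_j$. Its derivative $H_j'(x)=\mathbb P(|x+\xi_j|>t_j)$ is even, and $|H_j'''|\le C$.

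Because the thresholds are proportional to the standard deviations, $\varpi=H_j'(0)$ is the same for all $j$. Thus
$$
H_j'(x)\le\varpi+Cx^2,\qquad|H_j(x)-\varpi x|\le C\varphi(x).
$$
Given $\epsilon\in(0,1)$, choose $C_3\ge1$ so that $\varpi\le\epsilon\ell^{-2}$. Treat separately the coordinates inside and outside the support of $\beta$, and use $|x|\le1+\varphi(x)$ and (8). This gives
$$
\mathbb E[\sqrt n(\hat\beta-\beta)]=\varpi\nu+\varrho,\qquad\|\varrho\|_1\le CC_3\,s\sqrt L .
$$

Let $M=X^\top X/(n\sqrt p)$. Its columns have norm at most $C$, and $\|Mv\|\le C\|Xv\|/\sqrt n\le C\|v\|_1$ for all $v$. By (7),
$$
\|M(\varpi\nu+\varrho)\|\le C\varpi\ell\sqrt{s\log p}+C\varpi\sqrt\ell\,\Gamma+CC_3s\sqrt L\le C\epsilon\Gamma+CC_3s\sqrt L .
$$
Apply (P4) to each coordinate of $M\sqrt n\hat\beta$. By (5) and (7), the sum of their variances is at most
$$
C\ell\sum_jH_j'(\sqrt n\beta_j+\nu_j)\le C\ell\,(s+p\varpi+\|\nu\|^2)\le Cs^2 .
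$$

*Step 4: conclusion.* We have
$$
\frac{X^\top(Y-X\hat\beta)}{\sqrt{np}}=\frac{X^\top F\gamma}{\sqrt{np}}+\frac{X^\top\mathcal E}{\sqrt{np}}-M\sqrt n(\hat\beta-\beta).
$$
The second term on the right has bounded second moment. By Step 3 and Markov's inequality, the last two terms together have norm at most $C\epsilon\Gamma+CC_3s\sqrt L$ with high probability.

The first term vanishes under $H_0$. In general, for large $p$,
$$\eta^\top X^\top F\gamma=\|F\gamma\|^2+(U\eta)^\top F\gamma\ge cn\|\gamma\|^2 .$$
Since $\|\eta\|\le C\|\gamma\|/\sqrt p$, the first term has norm at least $c\Gamma$. Choose $\epsilon$ small, then $C_4$ large, then $C_0$ large. The test accepts under $H_0$ and rejects when $\Gamma\ge C_0s\sqrt L$.

**Case 3: $\bar s>\sqrt p$.**

Replacing $s_i$ by $s_i\vee\sqrt p$ enlarges both hypotheses and leaves $\psi$ unchanged. We then have $\psi=\sqrt{s_0s_1/K}\ge\sqrt p$. So $p\le\rho^{*2}T$, and Lemma A.4 applies with $k=p$. It gives $\|V\|\le C$ and $D\le C$.

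Given the design, $Z\sim\mathcal N(\mu,\sigma^2V)$, where
$$
\mu=\sqrt T\beta+a,\qquad a=\sqrt T(X^\top X)^{-1}X^\top F\gamma .
$$
Since $F\gamma=X\eta-U\eta$, Lemma A.4 gives
$$
\|a\|\le C\Gamma/\sqrt p,\qquad \|Xa\|/\sqrt T\ge\|F\gamma\|-\|U\eta\|\ge c\Gamma .
$$
The OLS residual is the projection of $\mathcal E-U\eta$ on a space of dimension $T-p\ge T/2$. As $\|\gamma\|\le1$ and $p\le T$, we get $|\hat\sigma^2-\sigma^2|\le C/\sqrt p$ with high probability.

*Step 1: concentration.* Define
$$I_\omega=\sum_j\{1-\cos(\omega\mu_j)\},\qquad J_\omega=\|X\sin(\omega\mu)\|/\sqrt T,$$
where the sine acts on each coordinate. Let $\zeta^0_j$ be $\zeta_j(\omega)$ with $\sigma$ in place of $\hat\sigma$. Then $\mathbb E\zeta_j^0=e^{\mathrm i\omega\mu_j}$ and $\sum_j|\zeta_j-\zeta_j^0|\le C\sqrt p\,\omega e^{C\omega^2}$.

By (P4), the real and imaginary parts of $v^\top\zeta^0$ have variance at most $C\omega^2e^{C\omega^2}\|v\|^2$. Apply this to $v=(1,\dots,1)^\top$ and to the rows of $X/\sqrt T$, whose squared norms sum to at most $Cp$. Then sum the expected errors over the geometric grid and use Markov's inequality. With high probability, for all $\omega$ in the grid,
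$$
|\hat I_\omega-I_\omega|+|\hat J_\omega-J_\omega|\le C\sqrt p\,\bar\omega e^{C\bar\omega^2}\le Cc_5\sqrt p\,e^{K/2}\le\underline s,
$$
provided $c_5$ is small.

*Step 2: size.* Under $H_0$, $\mu$ is $s_0$-sparse, so $I_\omega\le2s_0$. The Cauchy–Schwarz inequality and $\sin^2x\le2(1-\cos x)$ give
$$J_\omega\le D\|\sin(\omega\mu)\|_1\le D\sqrt{2s_0I_\omega}.$$
By Step 1, the test accepts.

*Step 3: power.* Let $C'$ be a large constant, and let $C_0\ge C'/c_5$. Under the alternative, some $\omega$ in the grid satisfies
$$C'\sqrt{s_0s_1}\le\omega\Gamma<2C'\sqrt{s_0s_1}.$$
For small $c_0$ we have $\omega^2\|a\|^2\le CC'^2s_0s_1/p\le\underline s$. Hence $I_\omega\le2s_1+\underline s/2$.

Suppose that the test accepts. Then also $I_\omega\le4s_0$, so $I_\omega\le4\underline s$. It follows that
$$J_\omega\le D\sqrt{12s_0\underline s}+2\underline s\le(4D+2)\sqrt{s_0s_1}.$$
On the other hand, use $|\sin x-x|\le x^2$ outside the support of $\beta$, and the Cauchy–Schwarz inequality inside it. This gives
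$$
\|\sin(\omega\mu)-\omega a\|_1\le\omega^2\|a\|^2+\sqrt{2s_1I_\omega}+\sqrt{s_1}\,\omega\|a\|\le5\sqrt{s_0s_1}.
$$
Therefore $J_\omega\ge(cC'-5D)\sqrt{s_0s_1}$. For large $C'$, the two bounds on $J_\omega$ contradict each other. ∎

### A.3 Proof of Theorem 3.3

Under $H_0$, the event $\|X^\top\mathcal E\|_\infty\le T\lambda$ implies $\beta\in\mathcal C$. This proves (i). Part (iii) is (P6) applied to $x_t\varepsilon_t$.

For (ii), (P6) gives $\|\hat\Omega-\Omega\|_\infty=O_P(h_T(p^2))$. For every $h$ and every $2\bar s$-sparse $v$,
$$
T^{-1}\|Fh+Uv\|^2\ge\big\{\kappa^{-1}-(R+2\bar s)\|\hat\Omega-\Omega\|_\infty\big\}(\|h\|^2+\|v\|^2).
$$
The factor in braces tends to $1/\kappa$ in probability.

Let $B_x$ be the loadings of the block in Assumption 3(i). Let $\eta$ equal $B_x(B_x^\top B_x)^{-1}\gamma$ on that block and zero elsewhere. Then $B^\top\eta=\gamma$, $\|\eta\|_1\le C\|\gamma\|$ and $\mathbb E\|U\eta\|^2\le CT\|\gamma\|^2/p_x$. Also $\|b_j\|^2\le\mathbb E[x_{t,j}^2]\le\kappa$. Since $\bar s/p_x\to0$, the design conditions of Lemma A.3 hold with probability tending to one. The lemma gives (ii). ∎

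### A.4 Proof of Corollary 1

Since $\psi^2\ge\log(ep)\to\infty$, part (i) follows from Theorem 3.1.

For (ii), view $\psi$ as a function of a real $s_0>0$, with $s_1=0$. The ratio $\psi(s_0)/\sqrt{s_0}$ is nondecreasing up to a universal factor. Checking $p\ge T$ and $p<T$ separately gives $\psi(s^*)\asymp\sqrt T$. So $\rho^*\to0$ if $s_0/s^*\to0$, and $\rho^*\to\infty$ if $s_0/s^*\to\infty$. Apply Theorems 3.2 and 3.1, respectively.

For (iii), Lemma A.4 with $k=p$ gives, for all $h$ and $v$,
$$\|Fh-Xv\|^2\ge cT(\|h-B^\top v\|^2+\|v\|^2)\ge cT\|h\|^2/p .$$
Hence the coefficient of $F$ in the OLS regression of $Y$ on $(F,X)$ is conditionally normal, with mean $\gamma$ and covariance at most $C(p/T)I_R$. ∎

### A.5 Proof of Corollary 2

We first work under the pure factor law $\mathbb P_{0,\gamma,1}$ with $\gamma=T^{-1/6}$. Let $M$ be the projector on the orthogonal complement of $\hat F$. Then $\|MX\|$ is the second singular value of $X$, which is at most $\|U\|$. So $\sqrt p\,\|MF\|\le2\|U\|$, and $\|MF\|=O_P(1)$. Thus $F=\hat h\hat F+MF$ with $|\hat h|\to1$ in probability. Also $\max_j\|X_j\|\le2\sqrt T$ with probability tending to one.

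Consider any response of the form $\hat Fk+W+W'$, where $k$ is a scalar, $\|W'\|=O_P(1)$, and $W$ is independent of $X$ with i.i.d. entries of mean zero and variance one. Its image under $M$ differs from $W$ by $O_P(1)$ in norm. Given $W$, each $X_j^\top W$ is $\mathcal N(0,2\|W\|^2)$. Therefore
$$\|X^\top M(W+W')\|_\infty\le(2+o_P(1))\sqrt{T\log p}.$$
With probability tending to one, this is less than $T\lambda$, so the LASSO sets all coefficients of $X$ to zero. The residual variance then tends to one. Since $\hat r$ is a function of $X$, we also have $\hat r^\top(W+W')/\|\hat r\|=O_P(1)$.

Apply this to $Y=\hat F\hat h\gamma+\mathcal E+\gamma MF$. We obtain $\hat\beta=0$, $\|\hat{\mathcal E}-\mathcal E\|=O_P(1)$, $\hat\sigma\to1$ and
$$
\hat\sigma\hat t=\hat h\gamma\,\hat r^\top\hat F/\|\hat r\|+O_P(1).
$$
Apply it next to $Y^*$, with $W_t=e_t\varepsilon_t$. The bootstrap statistic is $O_P(1)$, and hence so are its conditional quantiles. Centering the residuals would only change $W'$.

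The first-order conditions for $\hat\pi$ give $\hat r^\top\hat F=\|\hat r\|^2+T\lambda'\|\hat\pi\|_1$. In particular $\hat r\ne0$. If $\|\hat r\|\ge\sqrt T/2$, then $\hat r^\top\hat F/\|\hat r\|\ge\sqrt T/2$. Otherwise $\|X\hat\pi\|\ge\sqrt T/2$, so $\|\hat\pi\|_1\ge1/4$, and the inequality of arithmetic and geometric means gives $\hat r^\top\hat F/\|\hat r\|\ge\sqrt{T\lambda'}$. In both cases the ratio is at least of order $(T\log T)^{1/4}$.

Thus, with probability tending to one, $|\hat t|>T^{1/12}$ and both critical values are below $T^{1/12}$. This event is determined by $(Y,X)$. For $s_0=\lceil T^{1/3}\rceil$ and $s_1=0$, we have $\rho^*\asymp T^{-1/6}\sqrt{\log T}$, so $\gamma/\rho^*\to0$. By Theorem 3.1, the event has probability tending to one under a mixture of null laws. It therefore does so under some sequence of null laws. ∎

### A.6 Auxiliary lemmas

For $S\subset[p]$, let $B_S$ be $B$ with the rows outside $S$ set to zero.

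**Lemma A.1.** *Let Assumption 1(i) hold and $R\le s\le p$. There is $c>0$ such that at least a fraction $c$ of the sets $S$ of size $s$ are* good, *meaning that $B_S^\top B_S\succeq csI_R$. For a good set, $Q_S=B_S(B_S^\top B_S)^{-1}$ satisfies*
$$B^\top Q_S=I_R,\qquad \|Q_Sh\|_\infty\le C\|h\|/s,\qquad \|Q_Sh\|^2\le C\|h\|^2/s .$$

*Proof.* For uniform $S$, the Cauchy–Binet formula gives
$$\mathbb E\det(B_S^\top B_S)=\binom sR\binom pR^{-1}\det(B^\top B)\ge\Big(\frac{s}{R\kappa}\Big)^R .$$
All eigenvalues of $B_S^\top B_S$ are at most $\kappa s$. So, with probability at least $(R\kappa^2)^{-R}/2$, the determinant is at least half of the displayed bound. On that event the smallest eigenvalue is at least $cs$. The properties of $Q_S$ follow. ∎

**Lemma A.2.** *Let $K\ge2$ be an integer, $0<q_1\le q_0\le1/2$ and $|a|\le\sqrt{q_0q_1/K}/(6e)$. There are compactly supported laws $\nu_0,\nu_1$, with equal means and variances at most $q_1$, such that $\nu_0(\{0\})\ge1-2q_0$, $\nu_1(\{a\})\ge1-2q_1$ and*
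$$\chi^2\big(\nu_0*\mathcal N(0,1)\,\|\,\nu_1*\mathcal N(0,1)\big)\le32q_1^2e^{-K}.$$

*Proof.* Let $M=\sqrt K/(2e)$. We claim that there are laws $\pi_0,\pi_1$ on $[-M,M]$ for which
$$\mu_0=(1-q_0)\delta_0+q_0\pi_0\qquad\text{and}\qquad\mu_1=(1-q_1)\delta_a+q_1\pi_1$$
have the same first $3K$ moments. Here $\delta_x$ is the point mass at $x$.

Suppose not. The two sets of attainable moment vectors are then compact, convex and disjoint, so they are strictly separated. This gives a polynomial $P$ of degree at most $3K$, normalized to have range $[-1,1]$ on $[-M,M]$, such that
$$
P(a)-P(0)>q_0\{1-P(0)\}+q_1\{1+P(a)\}.
$$
Write $P(0)=\sin\phi_0$ and $P(a)=\sin\phi_1$, with $-\pi/2\le\phi_0<\phi_1\le\pi/2$. The left side equals $(\phi_1-\phi_0)\cos\phi$ for some $\phi\in(\phi_0,\phi_1)$. The right side is at least
$$q_0(1-\sin\phi)+q_1(1+\sin\phi)\ge2\sqrt{q_0q_1}\cos\phi .$$
Thus $\phi_1-\phi_0>2\sqrt{q_0q_1}$. But integrating (P5) gives
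$$\phi_1-\phi_0\le3K\arcsin(|a|/M)\le(\pi/2)\sqrt{q_0q_1}.$$
This contradiction proves the claim.

We now reweight to control the variances. Let $W(x)=\{1-(x-a)^2/(4M^2)\}^K$. On $[-M,M]$ we have $0\le W(x)\le e^{-e^2(x-a)^2}$. Since $W$ has degree $2K$, its integrals under $\mu_0$ and $\mu_1$ have a common value $w\in[1/2,1]$. The laws $d\nu_i=W\,d\mu_i/w$ have the required atoms and share their first $K$ moments.

Let $m_{i,k}=\int(x-a)^k\,d\nu_i$. Then
$$m_{0,2}=m_{1,2}\le2q_1\min\{e^{-3},(2M)^2\}.$$
This bounds the variances, and gives $|m_{i,k}|\le2q_1(2M)^k$ for $k\ge2$. Finally, $\nu_1(\{a\})\ge1/2$. By (P3) and $k!\ge(k/e)^k$,
$$
\chi^2\le2\sum_{k>K}\frac{(m_{0,k}-m_{1,k})^2}{k!}\le32q_1^2\sum_{k>K}\frac{(K/e^2)^k}{k!}\le32q_1^2e^{-K}.\qquad∎
$$

**Lemma A.3.** *For every $H\ge1$ there are $\epsilon,C>0$, depending only on $H$, such that the following holds. Let $\bar s\ge1$ and $\|\beta\|_0\le s_1$. Suppose that*

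- *$\|X^\top\mathcal E\|_\infty\le T\lambda$ and $\max_j\|b_j\|\le H$;*
- *$\|Fh+Uv\|^2\ge T(\|h\|^2+\|v\|^2)/H$ for all $h$ and all $2\bar s$-sparse $v$;*
- *some $\eta$ satisfies $B^\top\eta=\gamma$, $\|\eta\|_1\le H\|\gamma\|$ and $\|U\eta\|^2\le\epsilon T\|\gamma\|^2/\bar s$.*

*If $d\in\mathcal C$ is $s_0$-sparse and $\Delta=d-\beta$, then*
$$\|\Delta\|+\|B^\top\Delta-\gamma\|\le C\sqrt{\bar s}\,\lambda,\qquad\|\gamma\|\le C\bar s\lambda .$$

*Proof.* Let $h=B^\top\Delta-\gamma$, $r=X\Delta-F\gamma=Fh+U\Delta$ and $x=\|r\|/\sqrt T$. The second condition gives $\|h\|+\|\Delta\|\le Cx$. Hence $\|\Delta\|_1\le C\sqrt{\bar s}\,x$ and
$$\|\gamma\|\le\|h\|+H\|\Delta\|_1\le C\sqrt{\bar s}\,x .$$
Since $Y-Xd=\mathcal E-r$, we have $\|X^\top r\|_\infty\le2T\lambda$. Take the inner product of $r$ with the identity $r=X(\Delta-\eta)+U\eta$. This gives
$$
x^2\le2\lambda\|\Delta-\eta\|_1+x\|U\eta\|/\sqrt T\le C\sqrt{\bar s}\,\lambda x+C\sqrt\epsilon\,x^2 .
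$$
For small $\epsilon$, it follows that $x\le C\sqrt{\bar s}\,\lambda$. ∎

**Lemma A.4.** *Let Assumptions 1 and 2(ii) hold, and restrict the data to $n\ge T/3$ consecutive dates. Let $k\in[p]$ satisfy $k\log(ep/k)\le cT$ for a small enough $c$, and let $\eta\in\mathbb R^p$ be fixed. With probability at least $1-\delta/10$:*

*(i) $c(\|h\|^2+\|v\|^2)\le\|Fh+Uv\|^2/n\le C(\|h\|^2+\|v\|^2)$ for all $h$ and all $k$-sparse $v$;*

*(ii) $\max_j\|X_j\|^2\le Cn$ and $\|(F,U)\|^2\le C(T+p)$;*

*(iii) $\|U\eta\|^2\le Cn\|\eta\|^2$.*

*Proof.* Let $\mathcal V,\mathcal W$ be fixed subspaces of dimension at most $N$. Their unit spheres have $1/4$-nets of size at most $9^N$. So, for $r\le1$,
$$
\mathbb P\Big(\sup_{v\in\mathcal V,\,w\in\mathcal W}\frac{|v^\top(\hat\Omega-\Omega)w|}{\|v\|\|w\|}>2r\Big)\le2\cdot81^Ne^{-nr^2/\kappa'}. \tag{9}
$$
For (i), take $r=1/(4\kappa)$ and $N=R+k$, and use a union bound over the at most $(ep/k)^k$ supports. The bound on the columns of $X$ follows from (i).

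Next, split the columns of $(F,U)$ into at most $C(1+p/T)$ groups, each with at most $cT$ columns. By (9) and $\log p\le cT$, every group has squared operator norm at most $Cn$. Summing over the groups gives (ii). Part (iii) is Markov's inequality. ∎

### A.7 Pre-existing results

**(P1)** (A consequence of Mehler's formula; see Verzelen, 2012.) Let $u\sim\mathcal N(0,\Sigma_u)$. For $\theta^\top\Sigma_u\theta<1$, let $P_\theta$ be the law of $(u,y)$ when $y\mid u\sim\mathcal N(u^\top\theta,1-\theta^\top\Sigma_u\theta)$. Then
$$\int\frac{dP_\theta\,dP_{\tilde\theta}}{dP_0}=(1-\theta^\top\Sigma_u\tilde\theta)^{-1}.$$

**(P2)** (Hoeffding, 1963, Theorem 4.) If $S,\tilde S$ are independent uniform subsets of $[p]$ of size $s$, and $t\ge0$, then
$$\mathbb Ee^{t|S\cap\tilde S|}\le\exp\{s^2(e^t-1)/p\}.$$

**(P3)** (Parseval's identity for Hermite polynomials; see Cai and Low, 2011.) Let $\nu_0,\nu_1$ be compactly supported laws with moments $m_{i,k}$ about $a$. Let $p_i$ be the density of $\nu_i*\mathcal N(0,1)$, and let $\phi_a$ be the density of $\mathcal N(a,1)$. Then
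$$\int\frac{(p_0-p_1)^2}{\phi_a}=\sum_{k\ge1}\frac{(m_{0,k}-m_{1,k})^2}{k!}.$$

**(P4)** (Gaussian Poincaré inequality.) If $\xi\sim\mathcal N(0,V)$ and $G$ is Lipschitz, then $\operatorname{Var}G(\xi)\le\|V\|\,\mathbb E\|\nabla G(\xi)\|^2$.

**(P5)** (Bernstein–Szegő inequality; Borwein and Erdélyi, 1995, Section 5.1.) If a real polynomial $P$ of degree at most $N$ satisfies $|P|\le1$ on $[-M,M]$, then on that interval
$$(M^2-x^2)P'(x)^2\le N^2\{1-P(x)^2\}.$$

For the last result, let $(\xi_t)$ be a scalar process with natural filtration $(\mathcal M_t)$. Its $\tau$-mixing coefficients (Dedecker and Prieur, 2004) are
$$
\tau_k=\sup_{j\ge1}\frac1j\ \sup_{t+k\le t_1<\dots<t_j}\mathbb E\sup_G\big|\mathbb E[G(\xi_{t_1},\dots,\xi_{t_j})\mid\mathcal M_t]-\mathbb EG(\xi_{t_1},\dots,\xi_{t_j})\big|,
$$
where $G$ ranges over the functions that are 1-Lipschitz for the $\ell_1$-norm.

**(P6)** (Babii et al., 2022, Theorem A.1.) Let $(\zeta_t)$ be a centered stationary process in $\mathbb R^N$ whose coordinates are regular. For every $\delta\in(0,1)$ there is $C$ such that
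$$\mathbb P\Big(\Big\|\frac1T\sum_{t\in[T]}\zeta_t\Big\|_\infty\le Ch_T(N)\Big)\ge1-\delta .$$
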